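# A sharp threshold for estimating the covariance matrix of Gaussian spatio-temporal data from a single realization

Claude

*Autonomous unpublished manuscript*

**Abstract**
Weighted smoothing, kriging and decorrelation of spatio-temporal data use the inverse of an estimated covariance matrix. We ask how many locations $m$ can be handled with $n$ time points, if the variance of every linear combination of the data must be estimated with vanishing relative error. We consider Gaussian data with a constant positive measurement error variance and with geometrically decaying, nondegenerate temporal dependence. The mean and covariance have known Hölder orders $\alpha$ in time and $\beta$ in space, and $m$ grows at least as a power of $n$. For locations drawn uniformly and independently at each time, uniformly consistent estimation is possible if and only if
$$m^{1/\alpha+2/\beta}+m^{1/2+2/(\beta+2)}=o(n).$$
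For evenly spread fixed locations, $2/\beta$ in the first term is replaced by $\min(1,2/\beta)$. When $\alpha=\beta=2$, the condition is $m=o(n^{2/3})$. The second term comes from instants at which a strong spatial pattern nearly vanishes, and no finite order of temporal smoothness removes it. The threshold is attained by a three-step procedure that learns the spatial patterns in a long time window and their covariances in a short one.

**Keywords** Covariance estimation · Decorrelation · Generalized least squares · Local smoothing · Minimax lower bound · Spatio-temporal data

## 1 Introduction

Monitoring networks in epidemiology and environmental science record one realization of a spatial field whose mean and covariance both change over time. Efficient use of such a record calls for its covariance matrix $\Sigma$, which has to be estimated from the same record. This paper determines, in a Gaussian model, how dense the network can be before this becomes impossible.

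Our starting point is the method of Yang and Qiu (2022). They estimate all of $\Sigma$ nonparametrically, allow the locations to change over time, and invert the estimate for generalized least squares (GLS) and kriging. Similar estimates are used to decorrelate data in disease surveillance (Yang and Qiu 2020). Their covariance theory concerns entrywise errors. Other work treats covariance functions or operators of sparsely observed functional time series (Rubín and Panaretos 2020), locally stationary functional time series (van Delft and Eichler 2018; Kurisu 2021) and spatial functional data (Hu and Dette 2026), again in absolute error. Whole covariance or precision matrices have been estimated from one scalar time series (Wu and Pourahmadi 2009; Ding and Zhou 2020). Closer to our criterion, Fan et al. (2008) measured errors relative to the true covariance in a factor model with observed factors. Chen and Sanz-Alonso (2024) estimated ill-conditioned precision matrices from independent, noise-free replicates of a field with a local precision operator.

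These results do not say when the estimate of $\Sigma$ can safely be inverted. With $m$ locations per time, $\Sigma$ typically has eigenvalues of order $m$ as well as of order 1, so a small entrywise error can be a large relative error. To our knowledge, the largest $m$ that permits a vanishing relative error has not been studied for a nonstationary field observed once. We find its exact order, with no logarithmic gap, for all orders of smoothness in time and space. The result assumes Gaussian data, a constant measurement error variance and nondegenerate mixing in time. It covers evenly spread fixed locations and independent uniform moving locations. The same threshold decides whether estimated GLS weights can be efficient for all regressors simultaneously.

Sect. 2 gives the model and the estimator. Sect. 3 states the upper and lower bounds. Sect. 4 works out special cases and examines the estimator of Yang and Qiu (2022). Sect. 5 lists the remaining questions, and the Appendix contains the proofs.

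## 2 A two-window approach for estimating the covariance matrix

We specify the problem in Sect. 2.1, the procedure in Sect. 2.2 and its bandwidths in Sect. 2.3.

### 2.1 A nonparametric spatio-temporal model

Let $\Omega=[0,1]^2$ and $t_i=i/n$. We observe the locations $s_{ij}\in\Omega$ and the responses
$$y_{ij}=X(t_i,s_{ij})+e_{ij},\qquad X(t,s)=\lambda(t,s)+\varepsilon_0(t,s),\qquad i\le n,\ j\le m. \tag{1}$$
The mean $\lambda$ is unknown. The field $\varepsilon_0$ is centered Gaussian on $\mathbb R\times\Omega$ and continuous in $s$. Its covariance function $V(t,t';s,s')$ is unknown and may depend on $n$. The $e_{ij}$ are independent $N(0,\sigma^2)$ variables with $\sigma^2$ unknown. The field, the errors and the locations are independent of one another.

We consider two designs.

- *Fixed locations:* $s_{ij}=s_j$ are deterministic. They are *evenly spread* if, for a constant $K_0$, every square in $\Omega$ of side $x\ge K_0m^{-1/2}$ contains between $mx^2/K_0$ and $K_0mx^2$ of them. A regular grid is an example.
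- *Moving locations:* all $s_{ij}$ are independent and uniform on $\Omega$.

Fix $\alpha,\beta>0$, $K\ge1$ and $0<\rho<1$. Let $\mathcal H^\gamma$ consist of the functions whose derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ are bounded by $K$, those of the highest order being Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $K$. The class $\mathcal P_n$ consists of the models (1) with $K^{-1}\le\sigma^2\le K$ that satisfy the following assumptions.

**(A1)** For all $s,s'$ and integers $\ell\ge0$, the functions $t\mapsto\lambda(t,s)$ and $t\mapsto V(t,t+\ell/n;s,s')$ belong to $\mathcal H^\alpha$ on $\mathbb R$.

**(A2)** For all $t$, the functions $\lambda(t,\cdot)$ and $V(t,t;\cdot,\cdot)$ belong to $\mathcal H^\beta$ on $\Omega$ and $\Omega^2$, respectively.

**(A3)** Whenever each $\xi_i$ is a finite linear combination of values of $\varepsilon_0(t_i,\cdot)$,
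$$|\operatorname{Cov}(\xi_i,\xi_k)|\le K\rho^{|i-k|}(\operatorname{Var}\xi_i\operatorname{Var}\xi_k)^{1/2},\qquad \operatorname{Var}\sum_i\xi_i\ge K^{-1}\sum_i\operatorname{Var}\xi_i .$$

The two parts of (A3) are versions, for whole fields, of the mixing and positive spectral density conditions of Yang and Qiu (2022). Unlike them, we impose temporal smoothness at each fixed lag. If one continuous $V$ served for all $n$, values at a fixed lag would become perfectly correlated, and (A3) would force the field to vanish on $[0,1]$.

For an example, take $V=a^{n|t-t'|}V_0(t,t';s,s')$, where $0<a<1$ and $V_0$ is any covariance function with enough bounded derivatives. It need not be stationary or separable. For suitable $K$ and $\rho$, (A3) follows from the Schur product theorem.

Let $y_i=(y_{i1},\dots,y_{im})^T$. Let $\Sigma$ be the covariance matrix of all $nm$ responses given the locations, with blocks $\Sigma_{ik}=\operatorname{Cov}(y_i,y_k)$. The relative error of a symmetric estimate is
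$$\mathcal L(\widehat\Sigma)=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|=\sup_{a\ne0}\left|\frac{a^T\widehat\Sigma a}{a^T\Sigma a}-1\right|, \tag{2}$$
where $\|\cdot\|$ is the spectral norm. Thus $\mathcal L\to0$ exactly when $\widehat\Sigma^{-1/2}$ is asymptotically a decorrelating matrix, that is, $\|\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}-I\|\to0$.

### 2.2 Three-step estimation

The procedure uses a tolerance $\eta\in(0,1)$, time bandwidths $h>\tau$, dyadic mesh sizes $\delta_0>\delta_1$ and a maximal lag $L$.

Let $\mu$ be the empirical distribution of the locations if they are fixed, and the uniform distribution if they move. Let $H(\delta)\subset L^2(\mu)$ consist of the functions that are polynomials of degree less than $\beta$ on each dyadic square of side $\delta$. Write $\Pi_0$ and $\Pi_1$ for the orthogonal projections onto $H(\delta_0)$ and $H(\delta_1)$. Let the vector $\phi(s)$ list an orthonormal basis of the orthogonal complement of $H(\delta_0)$ in $H(\delta_1)$.

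For each $i$ we perform the steps below, with the long and short windows
$$\mathcal I_i=\{1\le k\le n:\ h/2\le|t_k-t_i|\le h\},\qquad \mathcal J_i=\{1\le k\le n-L:\ |t_k-t_i|\le\tau\}.$$
The dependence of other quantities on $i$ is suppressed, and "ave" denotes an arithmetic mean.

**Step 1: second moments in the long window.** For fixed locations, put $m'=m$ and $\widetilde X_k=0$. For moving locations, put $m'=\lfloor m/2\rfloor$. On each square of side $\delta_0$, let $\widetilde X_k$ equal the average of the $y_{kj}$, $j>m'$, observed in that square, or zero if there are none. Define
$$Z_k=\frac1{\sqrt{m'}}\sum_{j\le m'}\{y_{kj}-\widetilde X_k(s_{kj})\}\phi(s_{kj}),\qquad \widehat S=\operatorname*{ave}_{k\in\mathcal I_i}Z_kZ_k^T. \tag{3}$$
Here $\widetilde X_k$ is a control variate for the noise caused by random locations. Kassi and Patilea (2025) used control variates for the same purpose in mean estimation.

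Let $\widehat\sigma^2$ be the average, over $k\in\mathcal I_i$, of half the squared difference between the responses at the two closest locations of time $t_k$ (cf. Rice 1984).

**Step 2: selection of spatial patterns.** Put $\Lambda(A)=\operatorname{tr}A$ for fixed locations and $\Lambda(A)=\sup_s\phi(s)^TA\phi(s)$ for moving locations. Let $A$ be a measurably chosen solution of the convex problem
$$\min\Lambda(A)\quad\text{subject to}\quad A\succeq0,\quad A\succeq\widehat S-(\widehat\sigma^2+\eta^2)I. \tag{4}$$
A solution exists because $\Lambda(A)\ge\operatorname{tr}A$. For fixed locations, (4) is solved by the positive semidefinite projection of Higham (1988). For moving locations, it also keeps the selected patterns from concentrating on small regions that the locations of another time would miss.

Let $P$ project onto the eigenvectors of $A$ with eigenvalues at least $\eta^2$. Let $\psi(s)$ list an orthonormal basis of
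$$U=H(\delta_0)\oplus\{u^T\phi:\ u\in\operatorname{range}P\}.$$

**Step 3: covariances in the short window.** Let $B_k$ have rows $m^{-1/2}\psi(s_{kj})^T$, $j\le m$, and let $B_k^+$ be its Moore–Penrose inverse. Put $z_k=B_k^+y_k$ and $\bar z=\operatorname{ave}_{k\in\mathcal J_i}z_k$. For $0\le\ell\le\min(L,n-i)$, define
$$\widehat\Gamma_\ell=\operatorname*{ave}_{k\in\mathcal J_i}(z_k-\bar z)(z_{k+\ell}-\bar z)^T,\qquad
\widehat\Sigma_{i,i+\ell}=B_i\widehat\Gamma_\ell B_{i+\ell}^T+1_{\{\ell=0\}}\widehat\sigma^2(I-B_iB_i^+). \tag{5}$$
Blocks at lags greater than $L$ are set to zero, and the matrix is completed by symmetry. We denote the result by $\widehat\Sigma_\eta$.

### 2.3 Choice of the bandwidths

With $\bar\alpha=\min(\alpha,2)$, take
$$h=(\eta^2/m)^{1/\alpha},\qquad \tau=\tfrac18(\eta^2/m)^{1/\bar\alpha},\qquad L=\lceil\eta^{-1/2}\rceil. \tag{6}$$
Let $\delta_0$ and $\delta_1$ be the largest powers of $1/2$ not exceeding $m^{-1/(\beta+2)}$ and $(\eta^2/m)^{1/\beta}$, respectively.

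Two dimensions explain these choices. Step 1 works in a space of dimension $O(p)$, where $p=\delta_1^{-2}$ for moving locations and $p=\min(m,\delta_1^{-2})$ for fixed locations. For fixed $\eta$, Step 2 reduces the dimension to $O(r)$, where $r=m^{2/(\beta+2)}$. Each window must contain many more time points than the dimension it handles:
$$p=o(nh),\qquad r=o(n\tau). \tag{7}$$

## 3 Statistical properties

Define $\kappa=\max(\kappa_1,\kappa_2)$, where
$$\kappa_1=\begin{cases}1/\alpha+2/\beta&\text{for moving locations},\\ 1/\alpha+\min(1,2/\beta)&\text{for fixed locations},\end{cases}\qquad \kappa_2=\frac12+\frac2{\beta+2}.$$
In Lemmas 1–3 and Theorem 1, we assume that the model belongs to $\mathcal P_n$, that $m\ge n^{c_0}$ for some $c_0>0$, and that $m^\kappa=o(n)$. The last condition implies (7). Fixed locations may be arbitrary in these four results.

The tolerance $\eta$ is fixed and sufficiently small, and $n$ is large. Positive constants $c,C$ depend only on $\alpha,\beta,K,\rho,c_0$. Terms $o(1)$ are nonrandom and may depend on $\eta$. "With high probability" (w.h.p.) means with probability $1-O(n^{-3})$. All bounds are uniform over $\mathcal P_n$ and $i$.

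To describe Step 1, put
$$x(t)=\sqrt{m'}\int X(t,s)\phi(s)\,d\mu(s),\qquad M(t)=E\,x(t)x(t)^T,$$
and let $\bar M=\operatorname{ave}_{k\in\mathcal I_i}M(t_k)$ and $S=\bar M+\sigma^2I$.

**Lemma 1** *With high probability, $|\widehat\sigma^2-\sigma^2|\le o(1)$ and $\|S^{-1/2}\widehat SS^{-1/2}-I\|\le o(1)$.*

Let $\Pi_U$ be the orthogonal projection onto $U$. Let $R_k$ be the vector of values of $X(t_k,\cdot)-\Pi_UX(t_k,\cdot)$ at the locations of time $t_k$. In the next lemma, the expectation is over the unconditional law of $X$, with $U$ and the locations treated as constants.

**Lemma 2** *Fix long-window data for which the bounds of Lemma 1 hold. Then $\dim U\le C\eta^{-2}r$. Moreover, w.h.p. over the remaining locations, every $k$ with $|t_k-t_i|\le2\tau$ satisfies*
$$\|B_k^TB_k-I\|\le o(1),\qquad \|E\,R_kR_k^T\|\le C\eta^2 .$$

**Lemma 3** *With high probability, for all $0\le\ell\le\min(L,n-i)$,*
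$$\big\|\Sigma_{ii}^{-1/2}(\widehat\Sigma_{i,i+\ell}-\Sigma_{i,i+\ell})\Sigma_{i+\ell,i+\ell}^{-1/2}\big\|\le C\eta .$$

**Theorem 1** *If $m\ge n^{c_0}$ and $m^\kappa=o(n)$, then under either design*
$$\sup_{\mathcal P_n}\Pr\{\mathcal L(\widehat\Sigma_\eta)>C\eta^{1/2}\}\to0 .$$
*Consequently, if $\eta_n\to0$ slowly enough, then $\mathcal L(\widehat\Sigma_{\eta_n})\to0$ in probability, uniformly over $\mathcal P_n$.*

**Theorem 2** *Let the locations be moving, or fixed and evenly spread. For every $C_1>0$ there is $c_1>0$ such that, whenever $n$ is large and $n\le C_1m^\kappa$,*
$$\inf_{\widehat\Sigma}\sup_{\mathcal P_n}\Pr\{\mathcal L(\widehat\Sigma)\ge c_1\}\ge1/8 .$$
*This remains true if it is known that $\lambda=0$, that $\sigma=1$ and that different times are independent.*

For a positive definite weighting matrix $\widehat\Sigma$, define
$$\operatorname{eff}(\widehat\Sigma)=\inf_{x\ne0}\frac{(x^T\widehat\Sigma^{-1}x)^2}{(x^T\widehat\Sigma^{-1}\Sigma\widehat\Sigma^{-1}x)(x^T\Sigma^{-1}x)} .$$
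This is the smallest efficiency of GLS over regressors $x$, with the weights regarded as given.

**Corollary 1** *Let $m\ge n^{c_0}$, and let the locations be moving, or fixed and evenly spread. The following are equivalent, where convergence is in probability and uniform over $\mathcal P_n$:*

1. *$m^\kappa=o(n)$;*
2. *some estimator satisfies $\mathcal L(\widehat\Sigma)\to0$;*
3. *some positive definite estimator satisfies $\operatorname{eff}(\widehat\Sigma)\to1$.*

The two exponents have different causes. The first comes from a faint, short-lived pattern. A pattern with variance of order $1/m$ at each location changes $\Sigma$ by a constant factor in one direction. The smoothness assumptions allow it to last for only $nm^{-1/\alpha}$ time points and to carry $m^{2/\beta}$ unknown signs. Fixed locations see at most $m$ of those signs.

The second comes from a quiet instant. A strong pattern with variance $\sin^2(t-t_i)+1/m$ has all time derivatives bounded, yet it falls to the level of the measurement error for only about $nm^{-1/2}$ time points. Its correlations with about $r$ weak patterns matter during that period and are masked outside it. This is why the short bandwidth in (6) stops growing at $\alpha=2$.

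## 4 Special cases and a comparison

Table 1 lists some thresholds from Corollary 1.

**Table 1** Orders of $m$ for which $\Sigma$ can be estimated with vanishing relative error

| $(\alpha,\beta)$ | Fixed locations | Moving locations | Larger exponent |
|---|---|---|---|
| $(2,1)$ | $o(n^{2/3})$ | $o(n^{2/5})$ | $\kappa_1$ |
| $(2,2)$ | $o(n^{2/3})$ | $o(n^{2/3})$ | $\kappa_1$ |
| $(3,3)$ | $o(n)$ | $o(n)$ | $\kappa_1$ |
| $(4,4)$ | $o(n^{6/5})$ | $o(n^{6/5})$ | $\kappa_2$ |
| $(6,6)$ | $o(n^{4/3})$ | $o(n^{4/3})$ | $\kappa_2$ |

Moving the locations lowers the threshold exactly when $\beta<2$. When $\alpha=\beta$, the exponent $\kappa_2$ takes over at $\beta=2\sqrt3$. Since $\kappa_2>1/2$, none of our classes allows $m$ of order $n^2$.

It is natural to ask whether the estimator of Yang and Qiu (2022) attains these thresholds. Index the $nm$ observations by $a,b$. Let $W$ be the matrix of their nonnegative kernel weights, normalized to have unit row sums, and let $\tilde e$ be the vector of residuals. Their formulas (5) and (6) give the matrix with diagonal entries $v_a=\sum_cW_{ac}\tilde e_c^2$ and off-diagonal entries
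$$\widehat V_{ab}=\frac{\sum_{c\ne d}W_{ac}W_{bd}\tilde e_c\tilde e_d}{\sum_{c\ne d}W_{ac}W_{bd}} .$$
Let $\widetilde\Sigma$ be its positive semidefinite projection. We do not include their optional truncation of large lags.

**Proposition 1** *Suppose that all $W_{ab}\le1/2$. Let $c_W$ be the largest column sum of $W$, and let $\nu_2(\cdot)$ denote the second largest eigenvalue. For every residual vector,*
$$\mathcal L(\widetilde\Sigma)\ge1-\frac{4(1+c_W)\max_a\Sigma_{aa}}{\nu_2(\Sigma)} .$$

On a regular grid, with their kernels and bandwidths below half the extent of the grid, each window contains a full orthant of the kernel. Hence $c_W\le8$. Their simulation model is autoregressive in time and exponential in space, and has $\nu_2(\Sigma)\ge cm$ with or without measurement error. In that model $\mathcal L(\widetilde\Sigma)\ge1-O(1/m)$, however large $n$ is. The reason is that smoothing over both time arguments leaves at most one large eigenvalue. This concerns only the loss (2), and does not bear on the consistency of their mean estimator.

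## 5 Concluding remarks

For the Gaussian classes considered here, we have found the exact order of the number of locations beyond which one realization cannot supply its own covariance matrix in relative error. The criterion covers all linear combinations at once. A particular task, such as estimating the mean at one point, may need much less.

Several questions remain. We have not determined the best rate below the threshold or studied finite-sample performance, and the bandwidths use $\alpha$ and $\beta$. Non-Gaussian fields, a varying measurement error variance and an unknown location density are not covered. Finally, (A1) assumes that the process continues smoothly beyond the observation period. Lemma A.1(a) uses this near the endpoints, and the threshold without that assumption may differ.

## Appendix: Proofs

### A.1 Auxiliary results

In Sects. A.1–A.5 the assumptions of Theorem 1 hold. Then $m$, $p$, $r$ and $m/r$ lie between two positive powers of $n$. Also $|\mathcal I_i|\asymp nh$ and $|\mathcal J_i|\asymp n\tau$. Each tail bound below gives any prescribed polynomial error probability after enlarging constants, so we take unions over polynomially many events without comment.

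Assumption (A3) persists under mean-square limits, and when linear combinations of the errors at time $t_i$ are added to $\xi_i$. For such variables, given the locations,
$$c\sum_i\operatorname{Var}\xi_i\le\operatorname{Var}\sum_i\xi_i\le C\sum_i\operatorname{Var}\xi_i. \tag{8}$$

We use two published inequalities, in dimensions at most $n^C$. First, let $w_1,\dots,w_T$ be independent vectors with $\|w_k\|^2\le R$ and $\|\operatorname{ave}Ew_kw_k^T\|\le b$. The matrix Bernstein inequality (Tropp 2012) gives, w.h.p.,
$$\|\operatorname{ave}(w_kw_k^T-Ew_kw_k^T)\|\le C\{(bR\log n/T)^{1/2}+R\log n/T\}. \tag{9}$$

Second, for a random matrix $N$ write $\|N\|_q=(E\|N\|^q)^{1/q}$ with $q=\log n$. If $N$ is centered Gaussian, Corollary 2.2 and Lemma 2.5 of Bandeira et al. (2023) give
$$\|N\|_q\le C\{\|ENN^T\|^{1/2}+\|EN^TN\|^{1/2}+v(N)\log^{3/2}n\}, \tag{10}$$
where $v(N)^2=\sup_{\|F\|_F\le1}\operatorname{Var}\operatorname{tr}(F^TN)$ and $\|\cdot\|_F$ is the Frobenius norm.

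Part (a) of the next lemma is a form of the inequality of Glaeser (1963).

**Lemma A.1** *Let $f\ge0$ on $\mathbb R$ with $f/Q\in\mathcal H^\alpha$. Then*

(a) *$|f(t+u)-f(t)|\le\eta f(t)+C\eta^{-1}Q|u|^{\bar\alpha}$ for all $t,u$;*

(b) *$\sup_{|t-t_i|\le h}f(t)\le C\{\operatorname{ave}_{k\in\mathcal I_i}f(t_k)+Qh^\alpha\}$.*

*Proof* Part (a) is immediate if $\alpha\le1$. Otherwise, for $x>0$,
$$0\le f(t\pm x)\le f(t)\pm xf'(t)+CQx^{\bar\alpha},$$
so $|f'(t)|\le f(t)/x+CQx^{\bar\alpha-1}$. Take $x=|u|/\eta$ and expand $f(t+u)$ to first order.

For (b), $f$ is within $CQh^\alpha$ of its Taylor polynomial $\pi$ on $[t_i-h,t_i+h]$. The set $\mathcal I_i$ includes all grid points of a subinterval of length $h/2$, and $nh\to\infty$. Equivalence of norms on polynomials of bounded degree therefore gives $\sup|\pi|\le C\operatorname{ave}|\pi(t_k)|$. Since $f\ge0$, the claim follows. ∎

**Lemma A.2** *For $j=0,1$ and all $t$,*
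$$\int E\{X(t,s)-\Pi_jX(t,s)\}^2d\mu(s)\le C\delta_j^\beta .$$
*For moving locations, the integrand itself is at most $C\delta_j^\beta$. In addition, $E\{X(t,s)-X(t,s')\}^2\le C\|s-s'\|^{\min(\beta,1)}$.*

*Proof* By (A2), the kernel $G(s,s')=EX(t,s)X(t,s')$ satisfies $G/C\in\mathcal H^\beta$. This gives the last claim.

For the uniform measure, $X(t,s)-\Pi_jX(t,s)=\int X(t,\cdot)\,d\pi_s$. Here $\pi_s$ is a signed measure on one square of side $\delta_j$, has total variation at most $C$, and annihilates polynomials of degree less than $\beta$. Subtracting the Taylor polynomial of $G$ gives $\iint G\,d\pi_s\,d\pi_s\le C\delta_j^\beta$. For the empirical measure, the orthogonal projection is at least as accurate in $L^2(\mu)$ as the piecewise polynomial just constructed. ∎

**Lemma A.3** *Let $g_1,\dots,g_T$ be jointly Gaussian vectors, not necessarily centered, with $T\le n$ and dimension at most $n^C$. Put $C_k=Eg_kg_k^T$. Suppose that $\operatorname{Var}\sum_ka_k^Tg_k\le C\sum_k\operatorname{Var}a_k^Tg_k$ for all vectors $a_k$, and that*
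$$\|\operatorname{ave}C_k\|\le C,\qquad \operatorname{tr}C_k+\|C_k\|\log^3n\le D\le T\quad\text{for all }k .$$
*Then w.h.p. $\|\operatorname{ave}(g_kg_k^T-C_k)\|\le C(D/T)^{1/2}$.*

*Proof* Let $G$ have columns $g_k$, and put $G_0=G-EG$. Take a deterministic matrix $B$ with columns $b_1,\dots,b_T$, and put $N=G_0B^T$. For unit vectors $u$ and matrices with $\|F\|_F\le1$, the variance assumption gives
$$\begin{aligned}
E\|N^Tu\|^2&\le C\textstyle\sum_k\|b_k\|^2u^TC_ku\le CT\max_k\|b_k\|^2,\\
E\|Nu\|^2&\le C\textstyle\sum_k(b_k^Tu)^2\operatorname{tr}C_k\le CD\|B\|^2,\\
\operatorname{Var}\operatorname{tr}(F^TN)&\le C\max_k\|C_k\|\,\|FB\|_F^2\le CD\|B\|^2/\log^3n .
\end{aligned}$$
By (10),
$$\|G_0B^T\|_q\le C\big(T^{1/2}\max_k\|b_k\|+D^{1/2}\|B\|\big). \tag{11}$$
Taking $B=I$ gives $\|G_0\|_q\le CT^{1/2}$. Taking $B=EG$ gives $\|G_0(EG)^T\|_q\le C(DT)^{1/2}$. By Gaussian concentration, the largest column norm of $G_0$ has $L^q$ norm at most $CD^{1/2}$.

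Let $G_1$ be an independent copy of $G_0$. Use Jensen's inequality, then rotate the pair $(G_0,G_1)$ by $\pi/4$, and finally apply (11) given $G_1$:
$$\|G_0G_0^T-EG_0G_0^T\|_q\le\|G_0G_0^T-G_1G_1^T\|_q\le2\|G_0G_1^T\|_q\le C(DT)^{1/2}.$$
Thus $\|GG^T-EGG^T\|_q\le C(DT)^{1/2}$, and Markov's inequality completes the proof. ∎

### A.2 Proof of Lemma 1

The two closest locations at any time are within $Cm^{-1/2}$ of each other. By Lemma A.2, all the corresponding differences of $X$ are $o(1)$ w.h.p. The differences of the errors are independent $N(0,2\sigma^2)$ variables. A chi-squared tail bound proves the claim for $\widehat\sigma^2$.

For a unit vector $u$, we have $\int|u^T\phi|\,d\mu\le1$. By (A1), Lemma A.1(b) applies to $u^TM(t)u$ with $Q=Cm$. Since $mh^\alpha=\eta^2$,
$$M(t)\preceq C(\bar M+\eta^2I)\qquad\text{for }|t-t_i|\le h. \tag{12}$$

Put $g_k=x(t_k)+m'^{-1/2}\sum_{j\le m'}e_{kj}\phi(s_{kj})$. Given the locations, these vectors are jointly Gaussian with second moments $M(t_k)+\sigma^2\Phi_k$, where $\Phi_k=\operatorname{ave}_{j\le m'}\phi(s_{kj})\phi(s_{kj})^T$. For fixed locations, $\Phi_k=I$. For moving locations, $\|\phi(s)\|^2\le Cp$, so (9) gives, w.h.p.,
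$$\operatorname{tr}\Phi_k\le Cp,\qquad\|\Phi_k\|\le C(1+p\log n/m),\qquad\|\operatorname{ave}_{k\in\mathcal I_i}\Phi_k-I\|\le o(1).$$
By (8) and (12), Lemma A.3 applies to $S^{-1/2}g_k$ with $D=Cp=o(nh)$. This proves the claim for $\widehat S$ with $g_k$ in place of $Z_k$. For fixed locations $Z_k=g_k$, and we are done.

For moving locations, put $\Delta_k=X(t_k,\cdot)-\widetilde X_k$. With high probability, every square of side $\delta_0$ contains at least $cm/r$ locations with $j>m'$, and the average error in it is at most $C(r\log n/m)^{1/2}$ in absolute value. By Lemma A.2, Dudley's entropy bound and Gaussian concentration, the oscillation of $X(t_k,\cdot)$ on each square is at most $C\delta_0^{\min(\beta,1)/2}(\log n)^{1/2}$ w.h.p. Hence $\sup_s|\Delta_k(s)|\le m^{-c}$ w.h.p.

Condition on the field and on the observations with $j>m'$, assuming that this bound holds. Since $\widetilde X_k\in H(\delta_0)$ is orthogonal to $\phi$,
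$$d_k:=Z_k-g_k=\frac1{\sqrt{m'}}\sum_{j\le m'}\Big\{\Delta_k(s_{kj})\phi(s_{kj})-\int\Delta_k\phi\,d\mu\Big\}.$$
The $d_k$ are conditionally independent, with $Ed_kd_k^T\preceq m^{-2c}I$. The bounded differences inequality gives $\|d_k\|^2\le Cm^{-2c}p\log n$ w.h.p. Apply (9) after replacing by zero any $d_k$ that exceeds this bound. We obtain, w.h.p.,
$$\|\operatorname{ave}d_kd_k^T\|\le Cm^{-2c}\{1+p\log^2n/(nh)\}=o(1).$$
As $S\succeq K^{-1}I$, the Cauchy–Schwarz inequality allows us to replace $g_k$ by $Z_k$. ∎

### A.3 Proof of Lemma 2

By Lemma 1, the matrix $2\bar M$ is feasible in (4). We have $\phi^Tx(t)=\sqrt{m'}(\Pi_1-\Pi_0)X(t,\cdot)$, so Lemma A.2 gives $\Lambda(M(t))\le Cm\delta_0^\beta\le Cr$. Therefore $\Lambda(A)\le Cr$.

Since $P\preceq\eta^{-2}A$ and $\dim H(\delta_0)\le Cr$, the dimension bound follows. For fixed locations, $B_k^TB_k=I$. For moving locations,
$$\|\psi(s)\|^2\le Cr+\phi(s)^TP\phi(s)\le C\eta^{-2}r .$$
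Because $2\tau\le h/4$, the locations at time $t_k$ are independent of the long-window data. Hence (9) proves the claim for $B_k$.

The constraint in (4) and Lemma 1 also give $\bar M\preceq2A+2\eta^2I$. Write $M=M(t_k)$ and $P'=I-P$. By (12), $M\preceq C(A+\eta^2I)$, and so
$$P'MP'\preceq C\eta^2I,\qquad PMP\preceq CA. \tag{13}$$
At time $t_k$,
$$X-\Pi_UX=(X-\Pi_1X)+m'^{-1/2}\phi^TP'x(t_k).$$
Evaluated at the locations, the first term has a second-moment matrix of trace at most $Cm\delta_1^\beta\le C\eta^2$.

The second-moment matrix of the second term has the same norm as $m'^{-1}\sum_{j\le m}w(s_{kj})w(s_{kj})^T$, where $w=M^{1/2}P'\phi$. By (13),
$$\Big\|\int ww^Td\mu\Big\|=\|P'MP'\|\le C\eta^2 .$$
This settles the case of fixed locations. For moving locations, (13) also gives
$$\|w\|^2\le2\phi^TM\phi+2\phi^TPMP\phi\le C\{\Lambda(M)+\Lambda(A)\}\le Cr .$$
As $r\log n=o(m)$, inequality (9) completes the proof. ∎

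### A.4 Proof of Lemma 3

*Separation of the windows.* Apart from $U$ and $\widehat\sigma^2$, Step 3 uses only times within $2\tau$ of $t_i$. These are at least $nh/4$ steps away from $\mathcal I_i$. Given the locations, (A3) and (8) bound the canonical correlations $\rho_j$ between the two groups of responses by $Cn\rho^{nh/4}$.

The Kullback–Leibler (KL) divergence of their joint law from the product of the marginals is $-\frac12\sum_j\log(1-\rho_j^2)$. It is smaller than any power of $1/n$, because $nh\ge n^c$. By Pinsker's inequality, we may assume that the two groups are independent given the locations. We now condition on the long-window data and all locations, on the events of Lemmas 1 and 2.

*Moments in the short window.* Put $\theta(t)=\sqrt m\int X(t,s)\psi(s)\,d\mu(s)$ and $b=E\theta(t_i)$. Writing $e_k$ for the error vector, we have $y_k=B_k\theta(t_k)+R_k+e_k$. Thus
$$z_k-b=\{\theta(t_k)-E\theta(t_k)+B_k^+e_k\}+\{B_k^+R_k+E\theta(t_k)-b\}. \tag{14}$$
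By (A1) and Bessel's inequality, $\|E\theta(t_k)-b\|^2\le Cm\tau^{2\min(\alpha,1)}\le C\eta^2$. With Lemma 2, this shows that the second bracket has second-moment matrix at most $C\eta^2I$.

For $\ell\ge1$, let $\zeta_k$ stack $z_k-b$ and $z_{k+\ell}-b$. Let $\Psi_\ell(t)$ be $\sigma^2I$ plus the covariance matrix of the stacked vector $(\theta(t),\theta(t+\ell/n))$. For $\ell=0$, use only the first component in both definitions.

For a unit vector $u$, Lemma A.1(a) applies to $u^T\Psi_\ell(t)u$ with $Q=Cm$. Put $\Psi_\ell=\Psi_\ell(t_i)$. Since $m\tau^{\bar\alpha}\le\eta^2$ and $\Psi_\ell\succeq K^{-1}I$,
$$(1-C\eta)\Psi_\ell\preceq\Psi_\ell(t)\preceq(1+C\eta)\Psi_\ell\qquad\text{for }|t-t_i|\le2\tau. \tag{15}$$
Also $\operatorname{Cov}(B_k^+e_k)=\sigma^2I+o(1)$. Combining this with (14) and (15) gives
$$\|\Psi_\ell^{-1/2}(E\zeta_k\zeta_k^T)\Psi_\ell^{-1/2}-I\|\le C\eta,\qquad k\in\mathcal J_i .$$

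*Sample moments.* The vectors $\zeta_k$ satisfy the variance assumption of Lemma A.3. To see this, use the upper bound in (8) to separate all times, and the lower bound to recombine times $k$ and $k+\ell$. Apply that lemma to $\Psi_\ell^{-1/2}\zeta_k$ with $D=C\eta^{-2}r=o(n\tau)$. With high probability,
$$\|\Psi_\ell^{-1/2}(\operatorname{ave}\zeta_k\zeta_k^T)\Psi_\ell^{-1/2}-I\|\le C\eta. \tag{16}$$

Let $\Gamma_\ell=\operatorname{Cov}\{\theta(t_i),\theta(t_{i+\ell})\}+1_{\{\ell=0\}}\sigma^2I$. For $\ell\ge1$, (15) gives $\Psi_\ell\preceq C\operatorname{diag}(\Psi_0,\Psi_0)$. Hence (16) implies
$$\big\|\Psi_0^{-1/2}\{\operatorname{ave}(z_k-b)(z_{k+\ell}-b)^T-\Gamma_\ell\}\Psi_0^{-1/2}\big\|\le C\eta .$$
Replacing $b$ by $\bar z$ subtracts $(\bar z-b)\operatorname{ave}(z_{k+\ell}-b)^T$ from this average.

The Gaussian vector $\Psi_0^{-1/2}(\bar z-b)$ has mean of norm at most $C\eta$, covariance at most $CI/(n\tau)$ and dimension $o(n\tau)$. Its norm is therefore at most $C\eta$ w.h.p. By (16), $\|\Psi_0^{-1/2}\operatorname{ave}(z_{k+\ell}-b)\|\le C$. Therefore
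$$\|\Psi_0^{-1/2}(\widehat\Gamma_\ell-\Gamma_\ell)\Psi_0^{-1/2}\|\le C\eta. \tag{17}$$

*Return to the locations.* Let $\Sigma^\circ$ be the covariance matrix of the vectors $y_k-R_k$. Then
$$\Sigma^\circ_{i,i+\ell}=B_i\Gamma_\ell B_{i+\ell}^T+1_{\{\ell=0\}}\sigma^2(I-B_iB_i^T).$$
By Lemma 2, $\operatorname{Var}(u^TR_k)\le C\eta^2\|u\|^2\le C\eta^2u^T\Sigma_{kk}u$. Thus $\Sigma^\circ_{i,i+\ell}$ and $\Sigma_{i,i+\ell}$ differ by at most $C\eta$ in the norm of the lemma.

By (15), $B_k\Psi_0B_k^T\preceq C\Sigma^\circ_{kk}\preceq C\Sigma_{kk}$ for $k=i,i+\ell$. Moreover, $\|B_iB_i^T-B_iB_i^+\|$ and $|\widehat\sigma^2-\sigma^2|$ are $o(1)$. So (17) gives the same bound for $\widehat\Sigma_{i,i+\ell}-\Sigma^\circ_{i,i+\ell}$. ∎

### A.5 Proof of Theorem 1

With probability tending to one, Lemma 3 holds for all $i$. Use it at lags up to $L$, and use (A3) at larger lags. For every vector $a$ with blocks $a_i$,
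$$|a^T(\widehat\Sigma_\eta-\Sigma)a|\le C(L\eta+\rho^L)\sum_ia_i^T\Sigma_{ii}a_i\le C\eta^{1/2}a^T\Sigma a,$$
where the last step uses (6) and (8). A diagonal argument gives the sequence $\eta_n$. ∎

### A.6 Proof of Theorem 2

We use Assouad's method (cf. Tsybakov 2009). Constants may now also depend on $K_0$ and $C_1$.

Take a smooth function with values in $[0,1]$, supported inside the unit square and equal to 1 on $[1/4,3/4]^2$. Let $f_0$ be its rescaled copy on $[0,1/2]^2$. Tile $[1/2,1]^2$ by $D=(2\delta)^{-2}$ dyadic squares of side $\delta$, and let $f_1,\dots,f_D$ be the copies on these squares. Put $u_{kl}=m^{-1/2}(f_l(s_{kj}))_{j\le m}$. For each $k$ these vectors are orthogonal, and $\sum_l\|u_{kl}\|^2\le1$.

Fix a time $i$. The choices of $\delta$ below ensure that $E\|u_{kl}\|^2\le C\delta^2$ for $l\ge1$. They also ensure that, with probability tending to one,
$$\|u_{i0}\|^2\ge c,\qquad w_0:=\sum_{l\ge1}\|u_{il}\|^2\ge c. \tag{18}$$
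We condition on the locations at time $t_i$, assuming (18).

The models have $\lambda=0$ and $\sigma=1$, and are indexed by $\omega\in\{-1,1\}^D$. The variables $\xi_l(t)$ are standard normal and independent over $l$ and $t$, so (A3) holds. The constant $\gamma\in(0,1)$ will be chosen small.

If $\Sigma',\Sigma''\succeq N\succ0$ and $\Delta=\Sigma'-\Sigma''$, the symmetrized KL divergence of the two centered normal laws is
$$\tfrac12\operatorname{tr}(\Sigma'^{-1}\Delta\Sigma''^{-1}\Delta)\le\tfrac12\|N^{-1/2}\Delta N^{-1/2}\|_F^2. \tag{19}$$

*Case $\kappa=\kappa_1$.* Let $\delta$ be $m^{-1/\beta}$ for moving locations and $\max(m^{-1/\beta},2K_0m^{-1/2})$ for fixed locations, rounded up to a power of $1/2$. Let $b:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $b(0)=1$. Define
$$\varepsilon_0(t,s)=\Big\{\frac\gamma m\,b\big(m^{1/\alpha}(t-t_i)\big)\Big\}^{1/2}\xi_0(t)\Big\{f_0(s)+\sum_{l\ge1}\omega_lf_l(s)\Big\}.$$
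Its covariance at lag zero has Hölder norm at most $C\gamma$ in time and $C\gamma m^{-1}\delta^{-\beta}\le C\gamma$ in space. So the model lies in $\mathcal P_n$ for small $\gamma$.

Changing $\omega_l$ changes $\Sigma_{kk}$ by at most $4\gamma\|u_{kl}\|$ in Frobenius norm, and only when $|t_k-t_i|\le m^{-1/\alpha}$. Apply (19) with $N=I$, and average over the locations at the other times. The KL divergence for the whole sample is at most
$$C\gamma^2(1+\delta^2nm^{-1/\alpha})\le C\gamma .$$
Also $\|\Sigma_{ii}\|\le2$.

*Case $\kappa=\kappa_2$.* Let $\delta$ be $m^{-1/(\beta+2)}$, rounded up to a power of $1/2$. Define
$$\varepsilon_0(t,s)=\gamma^{1/2}\Big[\sin(t-t_i)\xi_0(t)f_0(s)+m^{-1/2}\sum_{l\ge1}\xi_l(t)\{D^{-1/2}\omega_lf_0(s)+D^{1/2}f_l(s)\}\Big].$$
Its covariance kernel at time $t$ is $\gamma$ times
$$\Big\{\sin^2(t-t_i)+\frac1m\Big\}f_0\otimes f_0+\frac1m\sum_{l\ge1}\omega_l(f_0\otimes f_l+f_l\otimes f_0)+\frac Dm\sum_{l\ge1}f_l\otimes f_l .$$
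Since $1/m\le D/m\le\delta^\beta$, the model lies in $\mathcal P_n$ for small $\gamma$, whatever $\alpha$ is. As $m\delta^2$ grows like a power of $m$, we may add $\max_{l\ge1}\|u_{il}\|^2\le C\delta^2$ to (18). Then $\|\Sigma_{ii}\|\le C$.

Changing $\omega_l$ changes $\Sigma_{kk}$ by $\pm2\gamma(u_{k0}u_{kl}^T+u_{kl}u_{k0}^T)$. Put $a_k=m\sin^2(t_k-t_i)$. Both versions of $\Sigma_{kk}$ dominate $N=I+\gamma a_ku_{k0}u_{k0}^T$. By (19), time $t_k$ contributes at most
$$\frac{4\gamma^2\|u_{kl}\|^2\|u_{k0}\|^2}{1+\gamma a_k\|u_{k0}\|^2}\le\frac{4\gamma\|u_{kl}\|^2}{1+a_k}$$
to the divergence. Since $\sum_{k\ne i}(1+a_k)^{-1}\le Cnm^{-1/2}$, the total is at most $C\gamma(1+\delta^2nm^{-1/2})\le C\gamma$.

*Conclusion.* Choose $\gamma$ so that these divergences are at most $1/2$, and draw $\omega$ uniformly. By Pinsker's inequality, any guess of $\omega_l$ is wrong with probability at least $1/4$. In both cases,
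$$u_{il}^T\Sigma_{ii}u_{i0}=\gamma\omega_l\|u_{il}\|^2\|u_{i0}\|^2 .$$
Guess $\omega_l$ by the sign of $u_{il}^T\widehat\Sigma_{ii}u_{i0}$. Let $w$ be the sum of $\|u_{il}\|^2$ over the wrong guesses. Then $w\le w_0$ and $Ew\ge w_0/4$, so $\Pr(w\ge w_0/8)\ge1/7$. By Bessel's inequality,
$$\gamma^2\|u_{i0}\|^4w\le\|(\widehat\Sigma_{ii}-\Sigma_{ii})u_{i0}\|^2\le\|\Sigma_{ii}\|^2\mathcal L(\widehat\Sigma)^2 .$$
Together with (18), this proves the theorem. ∎

### A.7 Proof of Corollary 1

Statements 1 and 2 are equivalent by Theorems 1 and 2, the latter applied along a subsequence. By the Kantorovich inequality and its equality case, $\operatorname{eff}(\widehat\Sigma)=4\chi/(1+\chi)^2$, where $\chi$ is the condition number of $\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$. So 2 implies 3, after replacing $\widehat\Sigma$ by $I$ whenever it is not positive definite.

Conversely, 3 gives $\chi\to1$. Let $a$ be the contrast between the two closest locations at time $t_1$. When $\sigma=1$, (A2) gives $a^T\Sigma a=2+o(1)$. The rescaled estimator $2\widehat\Sigma/(a^T\widehat\Sigma a)$ then has vanishing relative error on this subclass. Theorem 2 forces statement 1. ∎

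### A.8 Proof of Proposition 1

Put $u=W\tilde e$, $T=WW^T$, $G=W\operatorname{diag}(\tilde e_c^2)W^T$ and $v=\max_av_a$. Then $0\le T_{ab}\le1/2$ and $u_a^2\le v$. With $N_{ab}=(1-T_{ab})^{-1}$ and $\circ$ the entrywise product, the formula for $\widehat V$, extended to the diagonal, reads
$$\widehat V=(uu^T-G)\circ N .$$
Expanding $N$ in entrywise powers of $T$, the Schur product theorem gives $G\circ N\succeq0$. Hence
$$\widehat V\preceq uu^T+(uu^T)\circ(N-\mathbf 1\mathbf 1^T).$$
The last matrix has entries bounded in absolute value by $2vT_{ab}$, and $T$ has row sums at most $c_W$. Its norm is therefore at most $2c_Wv$.

Replacing $\widehat V_{aa}$ by $v_a$ adds at most $v_a+2G_{aa}\le2v$ to a diagonal entry. The projection preserves the positive eigenvalues, so $\nu_2(\widetilde\Sigma)\le2(1+c_W)v$.

We may assume $\mathcal L(\widetilde\Sigma)<1$. The projection does not decrease diagonal entries, so $v\le2\max_a\Sigma_{aa}$. The claim now follows from $\nu_2(\widetilde\Sigma)\ge\{1-\mathcal L(\widetilde\Sigma)\}\nu_2(\Sigma)$. ∎
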